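# Finding Sparse Representations with Scaled Weights: A Short Proof of SBL Equivalence

Claude

*Autonomous unpublished manuscript*

## Abstract

A theorem of Wipf and Rao states that sparse Bayesian learning (SBL) finds a maximally sparse representation whenever the generating weights decay quickly enough. We give a short, self-contained proof that treats all scales at once. The terms of such a signal are nearly orthogonal in the inner product defined by the SBL covariance. Consequently, one directional derivative of the cost is a sum of squares up to a small error, which rules out spurious local minima. We then show that the EM iterates converge to a maximally sparse solution from any positive initialization, for sparse and dense generating weights alike. For sparse weights, the required decay rate is explicit.

## 1 Introduction

Let $\Phi=[\phi_1,\dots,\phi_M]\in\mathbb R^{N\times M}$ be a dictionary of $M>N$ unit-norm atoms. A maximally sparse representation of a signal $t$ is a solution of

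$$\min_x\|x\|_0\quad\text{s.t.}\quad t=\Phi x.\tag{1}$$

The classical guarantees for Basis Pursuit [4] and Orthogonal Matching Pursuit [5] require the number of nonzero weights to be small. SBL [6, 7] admits a guarantee based on their relative sizes instead.

SBL gives the weights a Gaussian prior with covariance $\Gamma=\operatorname{diag}(\gamma)$, $\gamma\ge0$. Without noise, it fits $\gamma$ by minimizing

$$\mathcal L(\gamma)=\log|\Sigma|+t^T\Sigma^{-1}t,\qquad \Sigma=\Phi\Gamma\Phi^T.$$

Call $\gamma$ *regular* if $\Sigma$ is invertible. For regular $\gamma$, define

$$\langle u,v\rangle=u^T\Sigma^{-1}v,\qquad q=\langle t,t\rangle,\qquad g_i=-\frac{\partial\mathcal L}{\partial\gamma_i}=\langle\phi_i,t\rangle^2-\langle\phi_i,\phi_i\rangle .$$

The weight estimate and the EM update of [1, Eq. (5)] then read (see also [14])

$$\hat w_i=\gamma_i\langle\phi_i,t\rangle,\qquad \gamma_i^+=\gamma_i+\gamma_i^2g_i.\tag{2}$$

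Since $\Sigma=\sum_i\gamma_i\phi_i\phi_i^T$, we have

$$\Phi\hat w=t,\qquad \sum_i\gamma_i\langle\phi_i,t\rangle^2=q,\qquad \sum_i\gamma_ig_i=q-N.\tag{3}$$

The SBL solution $w^{\rm SBL}$ is the limit of $\hat w$ when (2) is started at $\Gamma=I$. The existence of this limit is part of what we prove.

Wipf and Rao [1] showed that $w^{\rm SBL}$ solves (1) when the generating weights have widely separated magnitudes. Their outline removes local minima scale by scale, with one atom dominating the covariance at each scale, and refers to Wipf's dissertation [2] for the proof. A version concerning the minima of the cost appears in [3]. We know of no proof outside this line of work. The full arguments of [2, 3] were not available to us, so our comparison is with the strategy described in [1].

The proof below needs no induction over scales, no expansion of $\Sigma^{-1}$, and no prior characterization of local minima. It replaces these with one estimate that holds for every regular $\gamma$. Several standard ideas enter, and each is credited and proved where it is used.

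## 2 Equivalence Conditions

Write $x_{(i)}$ for the $i$-th largest magnitude among the entries of $x$, and $\mathcal W^*$ for the solution set of (1). The dictionary has the unique representation property (URP) if every submatrix $\Phi_T$ of $N$ columns is invertible. In that case, put

$$K=M\max_{|T|=N}\|\Phi_T^{-1}\|_2\ \ge\ M.$$

**Result 1.** Let $N\ge2$ and let $\Phi$ have the URP. There is a $\nu\in(0,1]$, depending only on $\Phi$, with the following property. If $t=\Phi w$ and

$$w_{(i+1)}\le\nu\,w_{(i)},\qquad i=1,\dots,M-1,\tag{4}$$

then, from any strictly positive initial $\gamma$, the estimates $\hat w$ converge to an element of $\mathcal W^*$ with exactly $\min(N,\|w\|_0)$ nonzero entries.

Starting at $\Gamma=I$ gives Result 1 of [1], with all $\nu_i$ equal to $\nu$. The condition $N\ge2$ is not written in [1], but it is necessary. For $\Phi=[1\ \ 1]$ and $w=(1,0)^T$, symmetry keeps the estimate at $(\frac12,\frac12)^T$ forever.

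**Corollary 1.** If in addition $\|w\|_0<N$, then $w^{\rm SBL}=w$ and $\mathcal W^*=\{w\}$. In this case one may take $\nu=1/(256N^2K^5)$.

The probabilistic statements of [1] follow directly. Suppose the nonzero magnitudes are drawn independently from the approximate Jeffreys prior, with density proportional to $1/x$ on $[a,1/a]$. Their logarithms are uniform on an interval of length $2\log(1/a)$. A union bound over pairs shows that (4) fails with probability at most $\binom M2\log(1/\nu)/\log(1/a)$, which tends to zero with $a$.

Section 3 excludes spurious local minima for sparse weights. Section 4 handles dense weights and the convergence of the iteration.

## 3 Removal of Local Minima

Relabel the atoms so that $|w_{i+1}|\le\nu|w_i|$, and assume $\nu\le1/(2K)$. Constants in $O(\cdot)$, and the threshold implied by "small $\nu$", depend only on $\Phi$.

For any $z\in\mathbb R^M$ and any set $T$ of $N$ indices, we have $z_T=\Phi_T^{-1}(\Phi z-\sum_{i\notin T}z_i\phi_i)$. Hence

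$$\|z\|_\infty\le K\Big(\|\Phi z\|_2+\max_{i\notin T}|z_i|\Big).\tag{5}$$

In particular, every null vector $h$ of $\Phi$ satisfies $\|h\|_\infty\le Kh_{(N+1)}$. Also, when an atom is expanded in a basis of atoms, the coefficients are at most $K$ in magnitude.

The first lemma adapts an error bound of Babaie-Zadeh, Jutten and Mohimani [8], with (4) replacing their assumption $\|w\|_0\le N/2$.

**Lemma 1.** If $\Phi x=t$, then $\|x-w\|_\infty\le3Kx_{(N)}$. In particular, any feasible $x$ with $\|x\|_0<N$ equals $w$.

*Proof.* Let $h=x-w$. At least $N+1$ indices have $|h_i|\ge\|h\|_\infty/K$, and at most $N-1$ have $|x_i|>x_{(N)}$. Choose two indices $i<j$ in the first group and outside the second. Then

$$\|h\|_\infty/K\le|h_j|\le x_{(N)}+\nu|w_i|\le(1+\nu)x_{(N)}+\nu\|h\|_\infty .$$

Since $\nu\le1/(2K)$, the claim follows. ∎

The next lemma is the main estimate. Its first step is the boundedness of scaled projections due to Dikin and Stewart [9, 10], obtained here from a maximum-weight basis as in [11].

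**Lemma 2.** For every regular $\gamma$ and all $i,j$,

$$w_i^2\,|\langle\phi_i,\phi_j\rangle|\le Cq,\qquad C=32K^5.$$

*Proof.* Let $T$ index the $N$ largest entries of $\gamma$, and let $s=\gamma_{(N)}>0$. Then

$$\Sigma\succeq s\,\Phi_T\Phi_T^T\succeq sK^{-2}I,\tag{6}$$

so $s|\langle\phi_i,\phi_j\rangle|\le K^2$. For fixed $j$, the vector $z_i=\gamma_i\langle\phi_i,\phi_j\rangle$ satisfies $\Phi z=\phi_j$, and $|z_i|\le K^2$ for $i\notin T$. Applying (5), we obtain

$$\max(\gamma_i,s)\,|\langle\phi_i,\phi_j\rangle|\le2K^3.\tag{7}$$

By (3), $\hat w_i^2\le q\gamma_i$, and therefore

$$\hat w_{(N)}^2\le qs.\tag{8}$$

Lemma 1 now gives $|w_i|\le|\hat w_i|+3K\hat w_{(N)}\le4K\sqrt{q\max(\gamma_i,s)}$. Square this and use (7). ∎

Define

$$a_i=w_i\langle\phi_i,t\rangle,\qquad G=\sum_{i\le N}w_i^2g_i.$$

The numbers $a_i$ sum to $q$. The quantity $G$ is the rate at which $\mathcal L$ decreases along the feasible direction $(w_1^2,\dots,w_N^2,0,\dots,0)$.

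**Lemma 3.** If $\gamma$ is regular and $q=N$, then every $a_i$ is $O(1)$, and

$$G=\sum_{i\le N}(a_i-1)^2+O(\nu).\tag{9}$$

If moreover $w_N=0$, then $G\ge1-4CN^2\nu$.

*Proof.* For $i<j$, Lemma 2 gives the near-orthogonality $|\langle w_i\phi_i,w_j\phi_j\rangle|\le CN\nu^{j-i}$. Summing over the cross terms in $a_i$ yields

$$a_i=w_i^2\langle\phi_i,\phi_i\rangle+e_i,\qquad |e_i|\le4CN\nu .$$

Thus $w_i^2g_i=a_i^2-a_i+e_i=(a_i-1)^2+(a_i-1)+e_i$. Since $\sum_{i\le M}a_i=N$,

$$G=\sum_{i\le N}(a_i-1)^2+\sum_{i\le N}e_i-\sum_{i>N}a_i .$$

If $w_N=0$, then $a_i=0$ for all $i\ge N$, which proves the last assertion.

In general, Cauchy–Schwarz and Lemma 2 give $a_i^2\le w_i^2\langle\phi_i,\phi_i\rangle q\le CN^2$. For $i>N$, expanding $\phi_i$ in the basis $\phi_1,\dots,\phi_N$ gives $|a_i|\le\nu K\sum_{l\le N}|a_l|=O(\nu)$. This proves (9). ∎

Spurious local minima are now excluded when $\|w\|_0<N$. At a regular local minimum we would have $g_i\le0$ and $\gamma_ig_i=0$ for all $i$. Then $G\le0$ and, by (3), $q=N$. But Lemma 3 gives $G\ge\frac12$ for $\nu\le1/(256N^2K^5)$. A nonregular $\gamma$ has fewer than $N$ nonzero entries, so by Lemma 1 the only feasible estimate it can support is $w$.

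## 4 Convergence of the Updates

A fixed point of EM need not be a local minimum, so the iteration requires its own argument. By (2) and (3), a regular $\gamma$ is fixed exactly when $\gamma_ig_i=0$ for all $i$, and then $q=N$. The following lemma is needed only when $\|w\|_0\ge N$.

**Lemma 4.** For small $\nu$, there are only finitely many regular fixed points with $a_{N-1},a_N>\frac12$, and each has $\|\hat w\|_0=N$.

*Proof.* At such a point $w_{N-1}\neq0$. Replacing $(w,\gamma)$ by $(\lambda w,\lambda^2\gamma)$ preserves $a_i$ and $\gamma_ig_i$, so we may assume $|w_{N-1}|=1$. For $i<N$ and all $l$, Lemmas 2 and 3 then give

$$\langle\phi_i,\phi_l\rangle=O(1),\qquad \langle\phi_i,t\rangle=a_i/w_i=O(\nu^{N-1-i}).\tag{10}$$

Suppose $\|\gamma\|_0>N$. Then $g_j=g_k=0$ for two distinct indices $j,k\ge N$. Write

$$\phi_k=c\,\phi_j+y,\qquad y=\sum_{i<N}c_i\phi_i .$$

This relation is a null vector supported on $N+1$ indices, with one entry of magnitude 1. By (5), $|c|$ and all $|c_i|$ therefore lie in $[1/K,K]$. Factoring differences of squares,

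$$0=g_k-c^2g_j=\langle y,t\rangle\,\langle y+2c\phi_j,t\rangle-\langle y,\,y+2c\phi_j\rangle .$$

By (10), both $\langle y,t\rangle$ and the last term are $O(1)$. Also $|\langle y,t\rangle|\ge|c_{N-1}a_{N-1}|-O(\nu)\ge1/(4K)$ for small $\nu$. It follows that $\langle\phi_j,t\rangle=O(1)$. Expanding $\phi_N$ in the basis $\phi_1,\dots,\phi_{N-1},\phi_j$ gives $\langle\phi_N,t\rangle=O(1)$. Hence $a_N=O(\nu)$, a contradiction for small $\nu$.

The support $S$ of $\gamma$ thus has exactly $N$ elements, and $\Phi_S^T\Sigma^{-1}\Phi_S=\Gamma_S^{-1}$. For $i\in S$, the equation $g_i=0$ becomes $\gamma_i=\hat w_i^2$. So $\hat w$ has support $S$, and $S$ determines $\gamma$ through $\hat w_S=\Phi_S^{-1}t$. ∎

**Proof of Result 1.** We begin with the usual EM inequality [12]. For $\gamma>0$, let $p(z;\gamma)$ be the density of $\mathcal N(0,\Gamma)$, and let $\mathbb E$ denote expectation under this law conditioned on $\Phi z=t$. The Gaussian conditioning formulas show that (2) is $\gamma_i^+=\mathbb E z_i^2$. This is positive: $\phi_i$ is a combination of other atoms, so $z_i$ is not constant on $\{\Phi z=t\}$. All iterates are therefore strictly positive.

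Put $r_i=\gamma_i^+/\gamma_i=1+\gamma_ig_i$. Up to a factor independent of $\gamma$, $e^{-\mathcal L(\gamma)/2}$ is the integral of $p(z;\gamma)$ over $\{\Phi z=t\}$. By Jensen's inequality,

$$\mathcal L(\gamma)-\mathcal L(\gamma^+)=2\log\mathbb E\,\frac{p(z;\gamma^+)}{p(z;\gamma)}\ \ge\ \sum_i(r_i-1-\log r_i)\ \ge\ 0.\tag{11}$$

So $\mathcal L$ is nonincreasing along the iteration, and there are two cases.

*Case 1: $\mathcal L\to-\infty$.* By (6) and (8),

$$e^{\mathcal L}=|\Sigma|\,e^q\ge\frac{(sq)^N}{K^{2N}N!}\ge\frac{\hat w_{(N)}^{2N}}{K^{2N}N!}.$$

Hence $\hat w_{(N)}\to0$, and Lemma 1 gives $\hat w\to w$. It follows that $\|w\|_0<N$, and Lemma 1 also gives $\mathcal W^*=\{w\}$.

*Case 2: $\mathcal L$ is bounded below.* By (11), every $r_i\to1$. Thus $\gamma_ig_i\to0$ and $q\to N$.

The iterates are bounded. Indeed, if $\gamma_i$ is the largest entry of $\gamma$, then $\Sigma\preceq M\gamma_iI$, so

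$$\hat w_i^2/\gamma_i=\gamma_i\langle\phi_i,\phi_i\rangle+\gamma_ig_i\ge1/M-o(1),$$

while $|\hat w_i|\le2K^3\|w\|_1$ by (7). Moreover, $\log|\Sigma|=\mathcal L-q$ is bounded below. The iterates therefore stay in a compact set of regular points. Consequently the $g_i$ are bounded, $\gamma^+-\gamma\to0$, and every limit point is a regular fixed point.

Now consider $V(\gamma)=\sum_{i\le N}w_i^2/\gamma_i$. By (2),

$$V(\gamma)-V(\gamma^+)=\sum_{i\le N}w_i^2g_i/r_i=G+o(1).$$

Since $V\ge0$, we must have $\liminf G\le0$. Some limit point $\gamma^*$ thus has $G\le0$. For small $\nu$, (9) forces $a_i>\frac12$ at $\gamma^*$ for all $i\le N$. In particular $w_N\ne0$, so $\|w\|_0\ge N$.

The inequalities $a_{N-1},a_N>\frac12$ persist near $\gamma^*$, so by Lemma 4 it is an isolated limit point. The whole sequence then converges to it, by Ostrowski's argument [13]: otherwise, as the steps tend to zero, every sufficiently small sphere about $\gamma^*$ would contain a limit point. By Lemma 4, $\hat w$ converges to a feasible vector with exactly $N$ nonzero entries. By Lemma 1, a sparser feasible vector would equal $w$, which is impossible. The limit therefore lies in $\mathcal W^*$. ∎

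**Proof of Corollary 1.** If $w_N=0$ and $\nu\le1/(256N^2K^5)$, Lemma 3 gives $G\ge\frac12$ at every regular fixed point. Case 2 produces such a point with $G\le0$ before using any further restriction on $\nu$. Hence Case 1 holds. ∎

## 5 Conclusions

The equivalence theorem comes down to a count. At a regular fixed point, the contributions $a_i$ of the generating terms add up to $N$. Separation of scales makes these terms nearly orthogonal, so unless the cost can still be lowered, each of the first $N$ terms contributes about one. A signal with fewer than $N$ terms cannot meet this requirement, and the iteration collapses onto its generating weights.

The constant in Corollary 1 is conservative, and evaluating $K$ involves every basis of the dictionary. We leave open how slowly the weights may decay for a typical dictionary.
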